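\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Majorization of Gibbs states of quantum oscillators and symplectic embeddings of ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Gibbs state of a two-mode quantum oscillator with frequencies $(a_1,a_2)$ majorizes the Gibbs state of an oscillator with frequencies $(b_1,b_2)$ at every common temperature if and only if the interior of the four-dimensional ellipsoid $E(b_1,b_2)$ embeds symplectically into $E(a_1,a_2)$. By McDuff's theorem the embedding exists exactly when the two energy spectra are ordered term by term. Our contribution is that this zero-temperature condition controls all temperatures.

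The result is applied to conversion of two-by-two-mode pure Gaussian states by local operations and classical communication. For a target with two equal squeezing parameters, the conversion threshold tends at weak squeezing to the McDuff--Schlenk function, which contains the Fibonacci staircase. It follows that no finite formula built from polynomials, exponentials and logarithms describes the conversion relation.

For any number of modes and a fixed temperature, we show that an explicit finite number of majorization inequalities suffices when $\prod a_i>\prod b_i$. We also obtain a closed-form necessary and sufficient condition in a region of parameters with nonempty interior. For three or more modes, termwise ordering of the spectra does not imply majorization.
\end{abstract}

\tableofcontents

\section{Introduction}

Write $\|\rho\|_{(k)}$ for the sum of the $k$ largest eigenvalues of a quantum state $\rho$. The majorization relation $\rho\succ\sigma$ is the system of inequalities
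\begin{equation}\label{maj}
\|\rho\|_{(k)}\geq\|\sigma\|_{(k)},\qquad k=1,2,\ldots
\end{equation}
Keeping the first $m$ of them gives the \emph{$m$-partial majorization} $\rho\stackrel{m}{\succ}\sigma$ studied by Shirokov \cite{Sh1,Sh2}. In \cite{Sh2} he bounds the error that this truncation causes for a Schur concave function, and he estimates the number of inequalities needed for a given accuracy in the entropy of a Gibbs state of a quantum oscillator. We consider the exact form of this problem: when does one Gibbs state of an oscillator majorize another, and can a finite part of (\ref{maj}) decide it?

Let $\gamma_\beta(a)$ be the Gibbs state at inverse temperature $\beta$ of the oscillator with frequencies $a=(a_1,\ldots,a_n)$. It is the marginal of a product $\psi_\beta(a)$ of $n$ two-mode squeezed vacua, whose squeezing parameters $\kappa_i$ satisfy $\tanh^2\kappa_i=e^{-\beta a_i}$. Up to local unitaries and unentangled modes, every entangled bipartite pure Gaussian state has this form \cite{GECP}. By Nielsen's theorem \cite{Ni}, in its infinite-dimensional version \cite{OBNM}, the relation
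\begin{equation}\label{problem}
\gamma_\beta(a)\succ\gamma_\beta(b)
\end{equation}
holds if and only if local operations and classical communication (LOCC) convert $\psi_\beta(b)$ into $\psi_\beta(a)$ with arbitrary accuracy. So (\ref{problem}) is the single-copy conversion problem for pure Gaussian entanglement.

Giedke, Eisert, Cirac and Plenio \cite{GECP} solved this problem for \emph{Gaussian} LOCC. The condition is $b_i\leq a_i$ for all $i$, after both vectors are ordered. They also observed that general LOCC can do more. Jabbour, Garc\'ia-Patr\'on and Cerf \cite{JGC} proved that (\ref{problem}) holds if
\begin{equation}\label{jgc}
\prod_{i:\,b_i\leq a_i}\frac{1-e^{-\beta a_i}}{1-e^{-\beta b_i}}\;\prod_{i:\,b_i>a_i}\frac{e^{\beta a_i}-1}{e^{\beta b_i}-1}\;\geq\;1.
\end{equation}
They found numerically that this condition is not necessary, even for $n=2$.

We show that the two-mode problem contains a well-known problem of symplectic topology. Put
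$$
E(a)=\left\{z\in\mathbb{C}^2\,\left|\;\frac{|z_1|^2}{a_1}+\frac{|z_2|^2}{a_2}\leq1\right.\right\}.
$$
Our main result states that, for $n=2$,
\begin{equation}\label{main-i}
\gamma_\beta(a)\succ\gamma_\beta(b)\ \text{ for all }\beta>0
\quad\Longleftrightarrow\quad
\mathrm{int}\,E(b)\stackrel{s}{\hookrightarrow}E(a),
\end{equation}
where $\stackrel{s}{\hookrightarrow}$ denotes the existence of a symplectic embedding.

The symplectic input is the theorem of McDuff \cite{McD}, whose necessity part is due to Hutchings \cite{Hut}. In our language it says that the embedding exists exactly when each energy level of the oscillator $b$ is at most the corresponding level of the oscillator $a$. The implication ``$\Rightarrow$'' in (\ref{main-i}) then follows by letting $\beta\to+\infty$. The difficulty is the converse. Ordering of the energy levels does not imply majorization of Gibbs states for general Hamiltonians, or even for three-mode oscillators.

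In Section 3, we represent the sums $\|\gamma_\beta(a)\|_{(k)}$ as integrals over Young diagrams. For any number of modes and $\prod a_i>\prod b_i$, this gives an explicit $m$, independent of $\beta$, for which $m$-partial majorization implies (\ref{problem}).

In Section 4, we prove (\ref{main-i}).

In Section 5, we apply it to conversion of two-by-two-mode Gaussian states. The Fibonacci staircase of McDuff and Schlenk \cite{MS} appears as a limit of conversion thresholds. We deduce that relation (\ref{problem}) for $n=2$ is not definable in any o-minimal expansion of the real field. In particular, no elementary formula can replace (\ref{jgc}) as a necessary and sufficient condition for all pairs $(a,b)$.

In Section 6, we treat more modes. If $a_1\leq\cdots\leq a_n$ and $b_i\leq a_i/3$ for $i<n$, then at each fixed temperature (\ref{problem}) is equivalent to $\prod a_i\geq\prod b_i$. We also give the three-mode counterexample mentioned above.

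Section 7 summarizes the results and states what remains open.

\section{Preliminaries}

We write $\N_0=\{0,1,2,\ldots\}$ and $u_+=\max\{u,0\}$, and $u_+^p$ means $(u_+)^p$. For $x\in[0,+\infty)^n$ put $|x|=x_1+\cdots+x_n$. For a frequency vector $a\in(0,+\infty)^n$ put $V(a)=a_1\cdots a_n$.

We call the elements $\nu\in\N_0^n$ \emph{sites}, and $a\cdot\nu$ the \emph{level} of the site $\nu$. In the Fock basis the Gibbs state is
$$
\gamma_\beta(a)=\frac{1}{Z_a(\beta)}\sum_{\nu\in\N_0^n}e^{-\beta\,a\cdot\nu}|\nu\rangle\langle\nu|,
\qquad Z_a(\beta)=\prod_{i=1}^n\frac{1}{1-e^{-\beta a_i}}.
$$
Let $0=N_0(a)\leq N_1(a)\leq\cdots$ be the levels, listed with multiplicity, and let $M_a(t)$ be the number of levels not exceeding $t$. We write $N(b)\leq N(a)$ if $N_k(b)\leq N_k(a)$ for all $k$. Equivalently, $M_a(t)\leq M_b(t)$ for all $t$.

Majorization is preserved by tensoring with a state $\omega$. Indeed, if $\omega$ has eigenvalues $\omega_j$, then $\|\rho\otimes\omega\|_{(k)}$ is the maximum of $\sum_j\omega_j\|\rho\|_{(k_j)}$ over all $k_j\in\N_0$ with $\sum_jk_j=k$.

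Let $g(u)=\{u\}(1-\{u\})$, where $\{u\}$ is the fractional part of $u$. This function is even and $1$-periodic. For $w\geq0$ and $d>0$ we have
\begin{equation}\label{trap}
\frac{w}{2}+\sum_{i\geq1}(w-id)_+=\frac{w^2}{2d}+\frac{d}{2}\,g\!\left(\frac{w}{d}\right),
\end{equation}
since both sides agree at the multiples of $d$ and are affine between them.

We use two results from symplectic topology.

\begin{thmA}[{\cite[Theorem 1.1]{McD}}]
Let $a,b\in(0,+\infty)^2$. Then $\mathrm{int}\,E(b)\stackrel{s}{\hookrightarrow}E(a)$ if and only if $N(b)\leq N(a)$.
\end{thmA}

For $x\geq1$ let $c(x)$ be the infimum of all $\mu$ such that $\mathrm{int}\,E(1,x)\stackrel{s}{\hookrightarrow}E(\mu,\mu)$. By Theorem A, this embedding exists exactly for $\mu\geq c(x)$. Let $(u_0,u_1,u_2,\ldots)=(1,1,2,5,13,\ldots)$ be the sequence with $u_{i+1}=3u_i-u_{i-1}$, which consists of every second Fibonacci number. Put
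$$
x_i=(u_{i+1}/u_i)^2,\qquad x_i'=u_{i+2}/u_i,\qquad \tau=(1+\sqrt5)/2.
$$
Then $x_0<x_0'<x_1<x_1'<\cdots$, and these numbers converge to $\tau^4$.

\begin{thmB}[{\cite[Theorem 1.1.2]{MS}}]
For each $i\geq 0$, $c(x)=x/\sqrt{x_i}$ on $[x_i,x_i']$ and $c(x)=\sqrt{x_{i+1}}$ on $[x_i',x_{i+1}]$. Moreover, $c(x)=(x+1)/3$ on $[\tau^4,7]$ and $c(x)=\sqrt{x}$ for $x\geq289/36$.
\end{thmB}

\section{Partial majorization and Young diagrams}

Fix $k\geq1$ and choose $k$ sites with the levels $N_0(a),\ldots,N_{k-1}(a)$, breaking ties arbitrarily. Call these sites \emph{occupied}. Occupied sites have level at most $N_k(a)$, and unoccupied sites have level at least $N_k(a)$. Lowering a coordinate of an occupied site gives an occupied site. Hence
$$
Y_k(a)=\bigcup_{\nu\ \mathrm{occupied}}\ \prod_{i=1}^n\,[\nu_ia_i,(\nu_i+1)a_i)
$$
is a Young diagram, with cells of volume $V(a)$. The integral of $\beta^ne^{-\beta|x|}$ over the cell of $\nu$ is the eigenvalue $e^{-\beta\,a\cdot\nu}/Z_a(\beta)$. Therefore
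\begin{equation}\label{young}
\|\gamma_\beta(a)\|_{(k)}=\beta^n\int_{Y_k(a)}e^{-\beta|x|}\,dx.
\end{equation}
Here the domain does not depend on $\beta$, and the integrand does not depend on $a$.

\begin{proposition}\label{finite}
Let $a,b\in(0,+\infty)^n$ and $\beta>0$.

{\rm A)} Each of the relations $\gamma_\beta(a)\succ\gamma_\beta(b)$ and $N(b)\leq N(a)$ implies $V(a)\geq V(b)$.

{\rm B)} If $V(a)>V(b)$ and $m$ is an integer with
$$
m\geq\frac{1}{n!}\left(\frac{|a|}{V(a)^{1/n}-V(b)^{1/n}}\right)^{n},
$$
then $\gamma_\beta(a)\stackrel{m}{\succ}\gamma_\beta(b)$ implies $\gamma_\beta(a)\succ\gamma_\beta(b)$.
\end{proposition}

\begin{proof}
Let $\Delta_t=\{x\in[0,+\infty)^n:|x|<t\}$. For $t_k(a)=(n!\,kV(a))^{1/n}$, the simplex $\Delta_{t_k(a)}$ has the same volume as $Y_k(a)$. Since $\Delta_{N_k(a)}\subseteq Y_k(a)\subseteq\Delta_{N_k(a)+|a|}$, we have
\begin{equation}\label{weyl}
t_k(a)-|a|\leq N_k(a)\leq t_k(a).
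\end{equation}
Put $P(t)=\beta^n\int_{\Delta_t}e^{-\beta|x|}dx$. Among subsets of $[0,+\infty)^n$ of a given volume, the simplex $\Delta_t$ maximizes the integral of $e^{-\beta|x|}$. So (\ref{young}) gives
\begin{equation}\label{sandwich}
P(t_k(a)-|a|)\leq\|\gamma_\beta(a)\|_{(k)}\leq P(t_k(a)).
\end{equation}
The same bounds hold for $b$, and $P$ is strictly increasing on $[0,+\infty)$.

If $V(a)<V(b)$, then $t_k(a)<t_k(b)-|b|$ for large $k$. Both relations in A then fail, by (\ref{weyl}) and (\ref{sandwich}). Under the hypothesis of B, we have $t_k(a)-|a|\geq t_k(b)$ for all $k\geq m$. For these $k$ the majorization inequality follows from (\ref{sandwich}).
\end{proof}

We also need two elementary moves that are valid at all temperatures.

\begin{lemma}\label{moves}
Let $\beta>0$.

{\rm A)} If $b_i\leq a_i$ for all $i$, then $\gamma_\beta(a)\succ\gamma_\beta(b)$.

{\rm B)} If $\ell$ is a natural number and $\ell a_1\geq a_2$, then $\gamma_\beta(a_1,a_2)\succ\gamma_\beta(a_2/\ell,\ell a_1)$.
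\end{lemma}

\begin{proof}
For one mode of frequency $d$ we have $\|\gamma_\beta(d)\|_{(k)}=1-e^{-k\beta d}$. Tensoring gives A.

Let $\pi(d)$ be the state with $\ell$ eigenvalues proportional to $e^{-i\beta d}$, $0\leq i<\ell$. Division with remainder shows that $\gamma_\beta(d)$ has the same spectrum as $\gamma_\beta(\ell d)\otimes\pi(d)$. So the two states in B have the spectra of
$$
\gamma_\beta(\ell a_1,a_2)\otimes\pi(a_1)\qquad\text{and}\qquad\gamma_\beta(\ell a_1,a_2)\otimes\pi(a_2/\ell).
$$
For $1\leq k<\ell$, the ratio $\sum_{i=k}^{\ell-1}e^{-(i-k)\beta d}\big/\sum_{i=0}^{k-1}e^{(k-i)\beta d}$ decreases with $d$. Hence $\pi(a_1)\succ\pi(a_2/\ell)$, which proves B.
\end{proof}

\section{Main theorem}

\begin{theorem}\label{main}
For $a,b\in(0,+\infty)^2$ the following properties are equivalent:
\begin{enumerate}
\item[\rm(i)] $\gamma_\beta(a)\succ\gamma_\beta(b)$ for all $\beta>0$;
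\item[\rm(ii)] for each natural $m$, the relation $\gamma_\beta(a)\stackrel{m}{\succ}\gamma_\beta(b)$ holds for an unbounded set of values of $\beta$;
\item[\rm(iii)] $N(b)\leq N(a)$;
\item[\rm(iv)] $\mathrm{int}\,E(b)\stackrel{s}{\hookrightarrow}E(a)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For ordered frequencies, the criterion of \cite{GECP} says that Gaussian LOCC converts $\psi_\beta(b)$ into $\psi_\beta(a)$ exactly when $E(b)\subseteq E(a)$. So, if conversion is required for all $\beta$, passing from Gaussian to general LOCC amounts to passing from inclusions to general symplectic embeddings.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
The implication (i)$\Rightarrow$(ii) is trivial, and (iii)$\Leftrightarrow$(iv) is Theorem A.

For $\beta\geq1$ we have $1\leq Z_a(\beta)\leq Z_a(1)$ and
$$
e^{-\beta N_k(a)}\leq\sum_{i\geq k}e^{-\beta N_i(a)}\leq e^{-(\beta-1)N_k(a)}Z_a(1).
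$$
Hence
\begin{equation}\label{cold}
\lim_{\beta\to+\infty}\frac{1}{\beta}\ln\left(1-\|\gamma_\beta(a)\|_{(k)}\right)=-N_k(a),
\end{equation}
which proves (ii)$\Rightarrow$(iii).

It remains to prove (iii)$\Rightarrow$(i). Both properties are invariant under permutations of the modes and under a common rescaling of $a$ and $b$. So we may assume that
$$
a=(1,r),\quad r\geq1,\qquad b=(b_1,h),\quad b_1\leq h.
$$
Put
\begin{equation}\label{ell}
\ell=\lfloor r\rfloor+1,\qquad h_0=\max\left\{\ell,\ \frac{(\ell+1)r}{\ell}\right\}.
\end{equation}
Since $\ell-1\leq r<\ell\leq r+1\leq2r$, the lowest levels of $a$ are
\begin{equation}\label{low}
N_i(a)=i\ \ (i<\ell),\quad N_\ell(a)=r,\quad N_{\ell+1}(a)=\ell,\quad N_{\ell+2}(a)=r+1.
\end{equation}
The range $h\leq h_0$ is covered by Lemma \ref{moves}:
\begin{itemize}
\item Let $h\leq r$. Since $b_1=N_1(b)\leq1$, part A applies.
\item Let $r<h\leq\ell$. Then $N_\ell(b)\leq r<h$, so $N_\ell(b)=\ell b_1$. Thus $b$ is coordinatewise at most $a'=(r/\ell,\ell)$, and parts B and A apply.
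\item Let $\ell<h\leq(\ell+1)r/\ell$. Then $N_{\ell+1}(b)\leq\ell<h$, so $N_{\ell+1}(b)=(\ell+1)b_1$. Thus $b$ is coordinatewise at most $a''=(\ell/(\ell+1),(\ell+1)r/\ell)$. Part B leads from $a$ to $a'$. Since $(\ell+1)a_1'\geq a_2'$, it also leads from $a'$ to $a''$. Part A completes this case.
\end{itemize}
Now let $h>h_0$. For $u\geq0$ we have $e^{-\beta u}=\beta^2\int_0^{+\infty}(t-u)_+e^{-\beta t}dt$. So (\ref{young}) gives
$$
\|\gamma_\beta(a)\|_{(k)}-\|\gamma_\beta(b)\|_{(k)}=\beta^4\int_0^{+\infty}G(t)\,e^{-\beta t}\,dt,
$$
where
\begin{equation}\label{G}
G(t)=\int_{Y_k(a)}(t-|x|)_+\,dx-\int_{Y_k(b)}(t-|x|)_+\,dx.
\end{equation}
By Lemma \ref{compare} below, the function $G$ is nonnegative.
\end{proof}

The proof of Lemma \ref{compare} uses a comparison of the functions
\begin{equation}\label{RQ}
\begin{aligned}
R(\theta)&=r\sum_{i,j\geq0}\left(\theta-(i+\tfrac12)-(j+\tfrac12)r\right)_+,\\
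Q_h(\theta)&=\frac{h}{2}\sum_{j\geq0}\left(\theta-(j+\tfrac12)h\right)_+^2,
\end{aligned}
\end{equation}
which is established independently in Lemma \ref{riesz}.

\begin{lemma}\label{compare}
Let $a=(1,r)$ and $b=(b_1,h)$, where $r\geq1$, $b_1\leq h$ and $h>h_0$. If $N(b)\leq N(a)$, then the function $G$ in {\rm(\ref{G})} is nonnegative on $[0,+\infty)$ for each $k\geq1$.
\end{lemma}

\begin{proof}
We first count sign changes of $G'''$, in the manner of Karlin and Novikoff \cite{KN}, to locate a possible negative minimum of $G$. We then estimate $G$ at that point. Put $A=N_k(a)$ and $B=N_k(b)$, so that $B\leq A$.

\smallskip
\emph{Step 1: the third derivative.} Let $\omega$ be either $a$ or $b$. The diagram $Y_k(\omega)$ is a union of nonempty rows $[0,L_j^\omega)\times[j\omega_2,(j+1)\omega_2)$, $0\leq j<J_\omega$. The number $F_j^\omega=L_j^\omega+j\omega_2$ is the level of the first unoccupied site of row $j$. The number $J_\omega\omega_2$ is the level of the first unoccupied site of the leftmost column. Each of these sites directly follows an occupied one, so
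\begin{equation}\label{front}
N_k(\omega)\leq F_j^\omega\leq N_k(\omega)+\omega_1,\qquad
N_k(\omega)\leq J_\omega\omega_2\leq N_k(\omega)+\omega_2.
\end{equation}
For a $C^2$ function $\Phi$, integration row by row gives
\begin{equation}\label{rows}
\int_{Y_k(\omega)}\Phi''(|x|)\,dx=\Phi(0)-\Phi(J_\omega\omega_2)+\sum_{j<J_\omega}\left[\Phi(F_j^\omega+\omega_2)-\Phi(F_j^\omega)\right].
\end{equation}
Take $\Phi(u)=(t-u)_+^3/6$. It follows that $G$ is a piecewise cubic $C^2$ function with $G(0)=G'(0)=G''(0)=0$. Outside a finite set, $G'''=n_b-n_a$, where
$$
n_\omega(t)=\mathbf{1}[t\geq J_\omega\omega_2]+\#\{j<J_\omega:\ F_j^\omega\leq t<F_j^\omega+\omega_2\}.
$$
These integer-valued functions have the following properties:
\begin{enumerate}
\item[(a)] $n_a$ is nondecreasing on $[0,A+r)$. On $[A+r,+\infty)$ it equals $1+\#\{j:F_j^a+r>t\}$ and is nonincreasing.
\item[(b)] $n_b(t')\leq n_b(t)+1$ whenever $B+b_1\leq t<t'$.
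\item[(c)] $n_a(t)\leq n_b(t)$ for $t<B+b_1$.
\end{enumerate}
Properties (a) and (b) follow directly from (\ref{front}). To prove (c), note that the terms counted by $n_a(t)$ correspond to distinct unoccupied sites of level at most $t$. Since $N(b)\leq N(a)$,
$$
n_a(t)\leq\#\{i\geq k:N_i(a)\leq t\}\leq\#\{i\geq k:N_i(b)\leq t\}.
$$
Let $t<B+b_1$, and consider an unoccupied site for $b$ of level at most $t$. Its left and lower neighbours, if they exist, have level less than $B$ and so are occupied. Hence the site is either $(0,J_b)$ or the first unoccupied site of a nonempty row. Also $F_j^b+h\geq B+h>t$ for all $j$. So the last number in the display equals $n_b(t)$, which proves (c).

\smallskip
\emph{Step 2: location of a negative minimum.} Consider the affine function
$$
\Lambda(t)=\int_{Y_k(a)}(t-|x|)\,dx-\int_{Y_k(b)}(t-|x|)\,dx.
$$
Its slope $k(r-b_1h)$ is nonnegative by Proposition \ref{finite}A, and $G(t)=\Lambda(t)$ for large $t$. Suppose that $G$ takes a negative value. Then it attains a global minimum at some $t_0>0$, and
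$$
G(t_0)<0,\qquad G'(t_0)=0,\qquad G''(t_0)\geq0.
$$
The function $G'$ vanishes at $0$ and $t_0$ and is negative somewhere between them. So on $(0,t_0)$ the function $G''$ takes a negative value and later a positive one. Since $G''(0)=0$, there are $t_1<t_2<t_0$ such that
\begin{equation}\label{t12}
n_b(t_1)\leq n_a(t_1)-1,\qquad n_b(t_2)\geq n_a(t_2)+1.
\end{equation}
By (c), $t_1\geq B+b_1$. If $t_2<A+r$, then (a) and (b) give
$$
n_b(t_2)\leq n_b(t_1)+1\leq n_a(t_1)\leq n_a(t_2),
$$
contrary to (\ref{t12}). Thus
\begin{equation}\label{late}
t_0>t_2\geq\max\{A+r,\,B+b_1\}.
\end{equation}

From now on write $J=J_b$ and $L_j=L_j^b$. For $i<J_a$ and $j<J$ put
$$
e_i=(F_i^a+r-t_0)_+,\qquad f_j=(F_j^b+h-t_0)_+,\qquad z=(Jh-t_0)_+.
$$
By (\ref{front}) and (\ref{late}), $0\leq f_j\leq h$. Write $(t-|x|)_+=(t-|x|)+(|x|-t)_+$, and apply (\ref{rows}) with $\Phi(u)=(u-t)_+^3/6$ for $t$ near $t_0$. The terms $\Phi(0)$, $\Phi(F_i^a)$, $\Phi(J_ar)$ and $\Phi(F_j^b)$ vanish, again by (\ref{front}) and (\ref{late}). We obtain
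\begin{align}
G(t_0)&=\Lambda(t_0)+\tfrac16\Big(\sum_ie_i^3+z^3-\sum_jf_j^3\Big),\label{G0}\\
0=G'(t_0)&=k(r-b_1h)-\tfrac12\Big(\sum_ie_i^2+z^2-\sum_jf_j^2\Big),\label{G1}\\
0\leq G''(t_0)&=\sum_ie_i+z-\sum_jf_j.\label{G2}
\end{align}
Finally, (a), (\ref{t12}) and the bound $n_b\leq J+1$ give
\begin{equation}\label{count}
\#\{i:e_i>0\}=n_a(t_0)-1\leq n_a(t_2)-1\leq n_b(t_2)-2\leq J-1.
\end{equation}
In the remaining two steps we derive the contradiction $G(t_0)\geq0$.

\smallskip
\emph{Step 3: the case $k\leq\ell+1$.} Here $N_{k-1}(b)\leq N_\ell(a)=r<h$. So $J=1$ and $L_0=kb_1$. By (\ref{count}), all $e_i$ vanish. Then (\ref{G2}) reads $(h-t_0)_+\geq(kb_1+h-t_0)_+$, which forces $z=f_0=0$. Now (\ref{G1}) gives $b_1h=r$, and (\ref{G0}) becomes
$$
G(t_0)=\tfrac12\,kr\,(\mu_b-\mu_a),
$$
where $\mu_\omega$ is the average of $2|x|$ over $Y_k(\omega)$.

We have $\mu_b=h+kr/h$. If $uv=kr$ and $0<u,v\leq h$, then
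$$
\mu_b-u-v=(h-u)(h-v)/h\geq0.
$$
For $k\leq\ell$, (\ref{low}) gives $\mu_a=k+r$, and we take $(u,v)=(k,r)$. For $k=\ell+1$, it gives
$$
\mu_a=\frac{\ell(\ell-1)+2r}{\ell+1}+1+r=\ell+\frac{(\ell+1)r}{\ell}-\frac{(\ell-1)(\ell-r)}{\ell(\ell+1)},
$$
and we take $(u,v)=(\ell,(\ell+1)r/\ell)$. In both cases $\mu_b\geq\mu_a$, so $G(t_0)\geq0$.

\smallskip
\emph{Step 4: the case $k\geq\ell+2$.} Put
$$
\theta=A+\frac{1+r}{2},\qquad w_j=\theta-(j+\tfrac12)h,\qquad v=(\theta+h/2-t_0)_+.
$$
By (\ref{low}) and (\ref{late}), $\frac32(1+r)\leq\theta\leq A+r<t_0$. In particular, $v\leq h/2$. Since $(J-1)h\leq B\leq\theta$, we have $w_j\geq0$ for $j\leq J-2$. Define
$$
X=\frac h2\sum_{j=0}^{J-2}(L_j-w_j)^2+h\int_0^{L_{J-1}}(y-w_{J-1})_+\,dy.
$$
We show that the first term in (\ref{G0}) is at least $X$ and that the second is at least $-X$.

The integral of $\theta-|x|$ over row $j$ of $Y_k(b)$ is
$$
h\int_0^{L_j}(w_j-y)\,dy=\frac h2\left[w_j^2-(L_j-w_j)^2\right].
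$$
It is also at most $\frac h2(w_j)_+^2-h\int_0^{L_j}(y-w_j)_+dy$. Use the identity for $j\leq J-2$ and the upper bound for $j=J-1$. This gives
$$
\int_{Y_k(b)}(\theta-|x|)\,dx\leq Q_h(\theta)-X.
$$
On the other hand,
$$
\int_{Y_k(a)}(\theta-|x|)\,dx=r\sum_{i<k}(A-N_i(a))=r\sum_{i\geq0}(A-N_i(a))_+=R(\theta).
$$
By Lemma \ref{riesz} below, $R(\theta)\geq Q_h(\theta)$. Hence
\begin{equation}\label{first}
\Lambda(t_0)\geq\Lambda(\theta)\geq X.
\end{equation}

For $e\geq0$ we have $e^3-3v^2e+2v^3=(e-v)^2(e+2v)\geq0$. By (\ref{count}), the positive numbers $e_i$ can be padded with zeros to a list of length $J-1$. Summing over this list and using (\ref{G2}), we get
$$
\sum_ie_i^3\geq3v^2\Big(\sum_jf_j-z\Big)-2(J-1)v^3.
$$
Therefore
\begin{equation}\label{cubes}
\sum_jf_j^3-z^3-\sum_ie_i^3\leq\sum_{j=0}^{J-2}(f_j-v)^2(f_j+2v)+T,
\end{equation}
where $T=f_{J-1}^3-z^3-3v^2(f_{J-1}-z)$. In the sum on the right, $f_j+2v\leq3h$ and
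$$
|f_j-v|\leq|F_j^b+h/2-\theta|=|L_j-w_j|.
$$
To estimate $T$, put $p(y)=(Jh+y-t_0)_+$ for $0\leq y\leq L_{J-1}$. This function goes from $z$ to $f_{J-1}\leq h$ with slope $0$ or $1$, and $(p(y)-v)_+\leq(y-w_{J-1})_+$. Thus
$$
T=3\int_0^{L_{J-1}}\left(p(y)^2-v^2\right)p'(y)\,dy\leq6h\int_0^{L_{J-1}}(y-w_{J-1})_+\,dy.
$$
So the right-hand side of (\ref{cubes}) is at most $6X$. Together with (\ref{G0}) and (\ref{first}), this gives $G(t_0)\geq0$.
\end{proof}

\begin{lemma}\label{riesz}
Let $r\geq1$, and let $h_0$, $R$ and $Q_h$ be defined by {\rm(\ref{ell})} and {\rm(\ref{RQ})}. Then $R(\theta)\geq Q_h(\theta)$ for all $h\geq h_0$ and $\theta\geq\frac32(1+r)$.
\end{lemma}

\begin{proof}
For $\theta\geq0$ and $J=\lfloor\theta/h+\frac12\rfloor$ we have
$$
Q_h(\theta)=\frac h2\left[J\theta^2-J^2h\theta+\left(\frac{J^3}{3}-\frac{J}{12}\right)h^2\right].
$$
So $\partial_hQ_h(\theta)=-\frac J2\left[\frac{h^2}{4}-(\theta-Jh)^2\right]$. Since $|\theta-Jh|\leq h/2$, it follows that
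\begin{equation}\label{dQ}
-\frac{h(\theta+h/2)}{8}\leq\partial_hQ_h(\theta)\leq0.
\end{equation}
Hence it suffices to prove the inequality for one of the two values $h=\ell$ and $h=(\ell+1)r/\ell$. We choose between them according to the fractional part $s=r-\ell+1$ of $r$.

We use the following observation several times. A continuous periodic function that is concave between consecutive break points attains its minimum at a break point. Applied to the function $g$ from Section 2, it gives
\begin{equation}\label{pairs}
\begin{aligned}
g(u)+g(u+\delta)&\geq g(\delta),\\
g(u)+g(u+\delta)+g(u+2\delta)&\geq g(\delta)+\min\{g(\delta),g(2\delta)\}.
\end{aligned}
\end{equation}

\smallskip
\emph{Case 1: $s\leq2/5$.} We take $h=\ell$. In (\ref{RQ}), write the index $i$ as $\ell l+p$ with $0\leq p<\ell$, and put $y_p=p+s/2$. Then
\begin{equation}\label{strip}
R(\theta)-Q_\ell(\theta)=\sum_{l=0}^{K-1}\varphi\left(\theta-(l+\tfrac12)\ell\right),\qquad K=\left\lfloor\frac\theta\ell+\frac12\right\rfloor\geq2,
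\end{equation}
where
$$
\varphi(w)=r\sum_{j\geq0}\sum_{p=0}^{\ell-1}(w-y_p-jr)_+-\frac{\ell w^2}{2},\qquad w\geq0.
$$
The points $y_p$ lie in $[0,r]$ and are symmetric about $r/2$. It follows that $\varphi(w+r)=\varphi(w)$ for $w\geq0$, and that $\varphi(r-w)=\varphi(w)$ on $[0,r]$. So $\varphi$ extends to an even $r$-periodic function on $\R$. Its break points are the $y_p$ modulo $r$, and $\varphi''=-\ell$ between them. With $\eta=\ell s^2/8$,
$$
\varphi(y_p)=\frac{rp(p+1)}{2}-\frac{\ell y_p^2}{2}=\frac{(1-s)\,p\,(\ell-1-p)}{2}-\eta\geq-\eta.
$$
Hence $\varphi\geq-\eta$ everywhere, and
\begin{equation}\label{bump}
\varphi(y_q+u)\geq-\eta+\frac\ell2\,u(1-u)\qquad(0\leq q\leq\ell-2,\ \ 0\leq u\leq1).
\end{equation}

We claim that $\varphi(w)+\varphi(w+1-s)\geq\eta$ for all $w$. It suffices to check this when $w$ or $w+1-s$ is a break point. By evenness and periodicity, we may assume that $w=y_p$. If $p\leq\ell-2$, apply (\ref{bump}) with $q=p$ and $u=1-s$. If $p=\ell-1$, then $w+1-s-r=y_0+1-2s$, and we apply (\ref{bump}) with $q=0$ and $u=1-2s$. In both cases $u(1-u)\geq3s^2/4$, because $s\leq2/5$. So $\varphi(w+1-s)\geq2\eta$, and the claim follows.

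Since $\ell=r+1-s$, any two consecutive terms of (\ref{strip}) add up to at least $\eta$. The whole sum is therefore at least $(\lfloor K/2\rfloor-1)\eta\geq0$.

\smallskip
\emph{Case 2: $s>2/5$ and $\ell\geq3$.} We take $h=(\ell+1)r/\ell$. Put
$$
\lambda=1+r,\qquad K=\left\lfloor\frac\theta\lambda+\frac12\right\rfloor\geq2,\qquad w_l=\theta-(l+\tfrac12)\lambda.
$$
Group the terms of $R$ by the value $l=\min\{i,j\}$, and apply (\ref{trap}) with $d=1$ and $d=r$. This gives
\begin{align*}
R(\theta)&=r\sum_{l<K}\Big[w_l+\sum_{i\geq1}(w_l-i)_++\sum_{j\geq1}(w_l-jr)_+\Big]\\
&=Q_\lambda(\theta)+\frac r2\sum_{l<K}g(w_l)+\frac{r^2}{2}\sum_{l<K}g(w_l/r).
\end{align*}
Modulo $1$, consecutive numbers $w_l$ differ by $s$. So (\ref{pairs}) gives
$$
\sum_{l<K}g(w_l)\geq\lfloor K/2\rfloor\,s(1-s)\geq\frac{K+1}{4}\,s(1-s).
$$
Modulo $1$, consecutive numbers $w_l/r$ differ by $\delta=1/r$. Since $\delta<5/12<3/7$, we have $g(2\delta)\geq g(\delta)/2$. Splitting the terms into pairs and at most one triple, we get
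$$
\sum_{l<K}g(w_l/r)\geq\frac K2\,g(\delta)\geq\frac{K+1}{3}\cdot\frac{r-1}{r^2}.
$$
Next, $\lambda-h=(1-s)/\ell$ and $\theta+\lambda/2<(K+1)\lambda$. So (\ref{dQ}) gives
$$
Q_h(\theta)-Q_\lambda(\theta)\leq\frac{(K+1)(1-s)\lambda^2}{8\ell}.
$$
Combining these estimates,
$$
R(\theta)-Q_h(\theta)\geq\frac{K+1}{8}\left[\frac43(r-1)-(1-s)\left(\frac{\lambda^2}{\ell}-rs\right)\right].
$$
Here $\lambda^2/\ell-rs=\ell-(\ell-3)s-(1-1/\ell)s^2\leq\ell$. So the expression in square brackets is at least $\frac43(\ell-\frac85)-\frac35\ell=(11\ell-32)/15>0$.

\smallskip
\emph{Case 3: $s>2/5$ and $\ell=2$.} Here $7/5<r<2$, and we take $h=3r/2$. Put $x=\theta/r>9/4$, $K=\lfloor x+\frac12\rfloor\geq2$ and $w_j=\theta-(j+\frac12)r$. Apply (\ref{trap}) with $d=1$ at the points $w_j+\frac12$, and then (\ref{pairs}):
$$
R(\theta)=\frac r2\sum_{j<K}\left[w_j^2-\tfrac14+g(w_j+\tfrac12)\right]\geq Q_r(\theta)-\frac{rK}{8}+\frac r2\lfloor K/2\rfloor\,g(r).
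$$
By homogeneity, $Q_r(\theta)-Q_{3r/2}(\theta)=r^3\,\Xi(x)$, where $\Xi=Q_1-Q_{3/2}$. The function $\Xi$ vanishes on $(-\infty,0]$ and is nonnegative by (\ref{dQ}). Directly from the definition,
\begin{align*}
\Xi(y+3)&=\Xi(y)+\tfrac{5}{32}&&\text{for }y\geq-\tfrac12,\\
\Xi(y)&=\tfrac{1}{16}+\tfrac14\left(y-\tfrac74\right)^2&&\text{for }\tfrac32\leq y\leq\tfrac94.
\end{align*}
On $[\frac94,\frac52]$ the function $\Xi$ is concave, with end values $\frac18$ and $\frac5{32}$. Considering $K$ modulo $3$, we conclude that $\Xi(x)\geq\xi_K$, where
$$
\xi_2=\frac18,\qquad\xi_3=\xi_4=\frac{5}{32},\qquad\xi_K=\frac{5(K-1)}{96}\quad(K\geq5).
$$
It remains to verify that
\begin{equation}\label{last}
\xi_Kr^2+\tfrac12\lfloor K/2\rfloor(r-1)(2-r)\geq K/8\qquad\text{for }7/5\leq r\leq2.
\end{equation}
The left-hand side is concave in $r$, so only the endpoints need checking. At $r=2$, (\ref{last}) says that $\xi_K\geq K/32$, which is true. At $r=7/5$, the left-hand side is $1.96\,\xi_K+0.12\lfloor K/2\rfloor$. For $K=2,3,4$ this exceeds $0.36$, $0.42$ and $0.54$, respectively. For $K\geq5$ it exceeds $0.16(K-1)\geq K/8$. This proves (\ref{last}).
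\end{proof}

\section{Applications to conversion of Gaussian states}

\subsection{The Fibonacci staircase as a conversion threshold}

Suppose that the target consists of two equally squeezed pairs of modes. For $x\geq1$ and $\beta>0$ define the conversion threshold
$$
c_\beta(x)=\inf\left\{\mu>0\,\left|\;\gamma_\beta(\mu,\mu)\succ\gamma_\beta(1,x)\right.\right\}.
$$
A smaller $\mu$ means a more entangled target. For Gaussian LOCC the corresponding threshold is $x$ \cite{GECP}.

\begin{corollary}\label{stair}
Let $c$ be the function in Theorem B. For all $x\geq1$ and $\beta>0$,
$$
\sqrt x\leq c_\beta(x)\leq c(x),\qquad\lim_{\beta\to+\infty}c_\beta(x)=c(x).
$$
If $x=x_i$ for some $i$, or $x=\tau^4$, or $x\geq289/36$, then for each $\beta>0$
$$
\gamma_\beta(\mu,\mu)\succ\gamma_\beta(1,x)\quad\Longleftrightarrow\quad\mu\geq\sqrt x.
$$
\end{corollary}

\begin{proof}
The relation $\gamma_\beta(\mu,\mu)\succ\gamma_\beta(1,x)$ fails for $\mu<\sqrt x$ by Proposition \ref{finite}A. It holds for $\mu\geq c(x)$ by Theorem \ref{main}. This proves the two bounds. It also proves the last claim, since $c(x)=\sqrt x$ at the listed points by Theorem B.

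If $\mu<c(x)$, then $N_k(\mu,\mu)<N_k(1,x)$ for some $k$. By (\ref{cold}), the relation fails for all sufficiently large $\beta$. Lemma \ref{moves}A then gives $c_\beta(x)\geq\mu$ for these $\beta$.
\end{proof}

\begin{example}
Describe a two-by-two-mode pure Gaussian state by the pair $(\tanh\kappa_1,\tanh\kappa_2)$. The LOCC conversions
$$
(q^{4},q^{25})\to(q^{10},q^{10}),\qquad(q^{25},q^{169})\to(q^{65},q^{65})
$$
are possible for every $q\in(0,1)$, because $25/4=x_2$ and $169/25=x_3$. In both cases the common squeezing of the target cannot be increased. The similar-looking conversion $(q^4,q^9)\to(q^6,q^6)$ is impossible for all small $q$, because $c(9/4)=2>3/2$.
\end{example}

\textbf{Note:} If $a_i\neq b_i$, the $i$-th factor in (\ref{jgc}) is strictly less than $a_i/b_i$. So condition (\ref{jgc}) detects no nontrivial conversion with $V(a)=V(b)$, at any temperature.

\subsection{On the absence of a finite criterion}

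Since $\gamma_\beta(a)=\gamma_1(\beta a)$, the whole two-mode problem is encoded in the set
$$
\mathcal M=\left\{(a,b)\in(0,+\infty)^2\times(0,+\infty)^2\,\left|\;\gamma_1(a)\succ\gamma_1(b)\right.\right\}.
$$
Call a subset of $\R^d$ \emph{elementary} if it is defined by a finite formula built from real constants, arithmetic operations, $\exp$, $\ln$, inequalities, logical connectives and quantifiers over real variables. Condition (\ref{jgc}) and the criterion for Gaussian LOCC define elementary sets. So does the comparison of the R\'enyi entropies of all orders at once, since $\Tr\gamma_1(a)^\alpha=Z_a(\alpha)/Z_a(1)^\alpha$.

An expansion of the ordered field $\R$ is \emph{o-minimal} if each of its definable subsets of $\R$ is a finite union of points and intervals. Elementary sets are the definable sets of the real exponential field, which is o-minimal by Wilkie's theorem \cite{Wil}. In any o-minimal expansion, a definable real function on an interval is differentiable outside a finite set \cite[Ch.~7]{vdD}.

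\begin{corollary}\label{nogo}
The set $\mathcal M$ is not definable in any o-minimal expansion of the real field. In particular, it is not elementary.

For each natural $m$ there are $a,b\in(0,+\infty)^2$ such that $\gamma_1(a)\nsucc\gamma_1(b)$, although all of the following conditions hold:
\begin{itemize}
\item $\gamma_1(a)\stackrel{m}{\succ}\gamma_1(b)$;
\item $V(a)\geq V(b)$;
\item for each order $\alpha>0$, the R\'enyi entropy of $\gamma_1(a)$ is at most that of $\gamma_1(b)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, for $x\geq1$ and $\mu>0$,
$$
\mu\geq c(x)\quad\Longleftrightarrow\quad\forall\beta>0:\ \big((\beta\mu,\beta\mu),(\beta,\beta x)\big)\in\mathcal M.
$$
So $c$ is definable in any expansion in which $\mathcal M$ is definable. By Theorem B, $c$ is not differentiable at the infinitely many points $x_i'$. This proves the first claim.

The function $a\mapsto\|\gamma_1(a)\|_{(k)}$ is a maximum of finitely many polynomials in $e^{-a_1}$ and $e^{-a_2}$, one for each Young diagram with $k$ cells. Hence the three listed conditions define an elementary set. This set contains $\mathcal M$, by Proposition \ref{finite}A and the Schur concavity of the R\'enyi entropies. By the first claim, the inclusion is strict.
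\end{proof}

In particular, the number $m$ in Proposition \ref{finite}B has to depend on the pair of states. Indeed, suppose that one $m$ served all two-mode pairs with $V(a)>V(b)$. Replacing $a$ by $(1+\varepsilon)a$, using Lemma \ref{moves}A and letting $\varepsilon\to0$, we would see that it also serves the pairs with $V(a)=V(b)$. This contradicts Corollary \ref{nogo}.

\section{Oscillators with an arbitrary number of modes}

Although no elementary criterion covers all pairs of states, Theorem \ref{main} gives one in a region with nonempty interior. We apply it to two modes at a time. Buse and Hind \cite{BH} iterate four-dimensional embeddings in a similar way to embed higher-dimensional ellipsoids.

\begin{theorem}\label{multi}
Let $a,b\in(0,+\infty)^n$, where $a_1\leq\cdots\leq a_n$ and $b_i\leq a_i/3$ for $i=1,\ldots,n-1$. Then for each $\beta>0$
$$
\gamma_\beta(a)\succ\gamma_\beta(b)\quad\Longleftrightarrow\quad a_1\cdots a_n\geq b_1\cdots b_n.
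$$
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{finite}A. For sufficiency we first show that
\begin{equation}\label{step}
\gamma_\beta(u,v)\succ\gamma_\beta(d,uv/d)\qquad\text{if }\ 0<d\leq\tfrac13\min\{u,v\}.
\end{equation}
By Theorem \ref{main}, it is enough to compare the counting functions. We may assume that $(u,v)=(1,r)$ with $r\geq1$, so that $h=r/d\geq3r$. Let $t=(J+y)r$ with $J\in\N_0$ and $0\leq y<1$. Counting sites row by row and using (\ref{trap}), we get
\begin{align*}
M_{(1,r)}(t)&\leq\sum_{j=0}^J(t-jr+1)=(J+1)\left(1+\frac{r(J+2y)}{2}\right),\\
M_{(d,h)}(t)&>\frac1d\sum_{j\geq0}(t-jh)_+\geq\frac{t(t+h)}{2r}\geq\frac{r(J+y)(J+y+3)}{2}.
\end{align*}
Hence
$$
M_{(1,r)}(t)-M_{(d,h)}(t)<J+1-\frac r2(2J+y+y^2)\leq1.
$$
The left-hand side is an integer, so it is at most $0$. This proves (\ref{step}).

Now put $v_1=a_1$ and $v_{i+1}=v_ia_{i+1}/b_i$ for $i<n$. By induction, $v_i\geq a_i$. So $b_i\leq\frac13\min\{v_i,a_{i+1}\}$, and (\ref{step}) gives $\gamma_\beta(v_i,a_{i+1})\succ\gamma_\beta(b_i,v_{i+1})$. Tensoring with the other modes and using these relations in turn, we obtain
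$$
\gamma_\beta(a)\succ\gamma_\beta(b_1,\ldots,b_{n-1},v_n),\qquad v_n=b_n\,V(a)/V(b).
$$
If $V(a)\geq V(b)$, then $v_n\geq b_n$, and Lemma \ref{moves}A completes the proof.
\end{proof}

The implication (iii)$\Rightarrow$(i) of Theorem \ref{main} does not itself extend beyond two modes.

\begin{proposition}\label{three}
For each $n\geq3$ there are $a,b\in(0,+\infty)^n$ such that $N(b)\leq N(a)$, but $\gamma_\beta(a)\nsucc\gamma_\beta(b)$ for every $\beta>0$.
\end{proposition}

\begin{proof}
Let $a=(2,3,16)$ and $b=(1,8,12)$. We compare the spectra through generating functions, as Bauer \cite{Bau} does for two frequencies. With $q=e^{-\beta}$,
$$
Z_b(\beta)-Z_a(\beta)=\frac{(1+q)(1+q^8)-(1+q^3+q^6+q^9)}{(1-q^2)(1-q^{12})(1-q^{16})}=\frac{q(1-q^5)}{(1-q^{12})(1-q^{16})}.
$$
Dividing by $1-q$ gives
$$
\sum_{t\in\N_0}\big(M_b(t)-M_a(t)\big)q^t=\frac{q+q^2+q^3+q^4+q^5}{(1-q^{12})(1-q^{16})}.
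$$
All coefficients of this series are nonnegative, so $N(b)\leq N(a)$. We also see that $D(\beta)=\ln\big(Z_b(\beta)/Z_a(\beta)\big)$ is positive.

If $\gamma_\beta(a)\succ\gamma_\beta(b)$, then $\Tr\gamma_\beta(a)^\alpha\leq\Tr\gamma_\beta(b)^\alpha$ for $0<\alpha<1$. This means that $D(\alpha\beta)\geq\alpha D(\beta)$. However, as $u\to0$,
$$
\ln Z_a(u)=-\ln\big(u^3V(a)\big)+\frac{u|a|}{2}+O(u^2),
$$
and similarly for $b$. Since $V(a)=V(b)=96$ and $|a|=|b|=21$, we get $D(\alpha\beta)=O(\alpha^2)$ as $\alpha\to0$. This is a contradiction.

For $n>3$, append the same $n-3$ frequencies to $a$ and $b$. This preserves the inequality $M_a\leq M_b$ and does not change $D$.
\end{proof}

\section{Concluding remarks}

For two-mode oscillators, majorization of Gibbs states at all temperatures has been identified with symplectic embeddability of ellipsoids (Theorem \ref{main}). This is a quantum effect. Up to a volume-preserving linear map of phase space, the classical Gibbs density at a given temperature depends only on the product of the frequencies, so it detects only the volume obstruction.

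The results also answer the question about partial majorization for this class of states. For any number of modes, a pair with $V(a)\neq V(b)$ is decided by the sign of $V(a)-V(b)$ and finitely many inequalities (Proposition \ref{finite}). Already for two modes, no fixed number of inequalities serves all pairs, even when all the R\'enyi entropy conditions are added (Corollary \ref{nogo}).

At a single temperature, we have shown that a symplectic embedding is sufficient for conversion. This yields exact criteria in the cases covered by Corollary \ref{stair} and Theorem \ref{multi}. We have not determined the thresholds $c_\beta(x)$ for general $\beta$ and $x$, and we do not know whether they are monotone in $\beta$. For three or more modes, a description of majorization at all temperatures remains open. By Proposition \ref{three}, it requires more than the termwise order of the spectra.

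\end{document}
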